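\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\noindent{\textbf{\Large How Many Powers Can a Mixed Portmanteau Test Combine under Exponential-Power Tails?}}

\vskip 3mm
\centerline{\rule{\textwidth}{0.4pt}}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}

\begin{itemize}
\item We study the chi-square portmanteau test built from all auto-and-cross-correlations of the first $d$ powers of $n$ residuals. The number of lags is fixed and the innovations have exponential-power tails.
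\item For regular fitted models, the test first breaks down at $d\sim c_*\log n$. The constant is identified, and equals $1/4$ for Gaussian innovations.
\item The breakdown occurs while the covariance matrix of the powers is still consistently estimated.
\item When the mean and variance are constant, the size passes from its nominal value to $0$ at this threshold, and from $0$ to $1/2$ at $d=n^{1/2+o(1)}$.
\end{itemize}

\centerline{\rule{\textwidth}{0.4pt}}

\begin{abstract}
Mixed portmanteau tests combine the correlations of residuals and squared residuals, and it has been suggested that higher powers be added. This article determines how far that extension can go with chi-square critical values. We use the first $d$ powers, standardized by their sample covariance matrix, and a fixed number of lags. The innovation density has tails $\exp\{-(\lambda_\pm+o(1))|x|^\beta\}$ with $\beta\ge1$. For regular fitted models and $d\to\infty$, the test is asymptotically exact if $d\le(c_*-\epsilon)\log n$, and its size tends to zero if $(c_*+\epsilon)\log n\le d\le(2c_*-\epsilon)\log n$. Here $c_*=1/4$ for Gaussian and $c_*=1/(2\pi)$ for Laplace innovations. For the model with constant mean and variance we go much further. The size tends to zero for all $d$ from $(c_*+\epsilon)\log n$ to $n^{1/2-\epsilon}$, and it tends to $1/2$, at every nominal level, for $n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$. In that model we also find the limiting ratio of the statistic to its degrees of freedom. For Gaussian innovations and $\log n\ll d=n^{o(1)}$, this ratio is exactly $1/2$.
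\end{abstract}

\noindent{\it Keywords:} Cross-correlation; Equilibrium measure; Higher-order moments; Leverage; Mixed portmanteau tests; Size distortion.

\section{\label{sec:intro}Introduction}

A fitted time series model is usually checked by looking for dependence left in its residuals. The tests of \cite{BP} and \cite{LB} use the residual autocorrelations, and are aimed at the conditional mean. Those of \cite{ML} and \cite{LM} use the squared residuals, and are aimed at the conditional variance. The two kinds were joined by \cite{WL}, while \cite{PV} based tests on the cross-correlations between different powers. \cite{Mahdi} combined the three ingredients in one chi-square statistic and named higher-order mixed moments as a possible extension.

Higher powers of a residual are correlated with one another, so they must be standardized jointly. This leads to the multivariate statistic of \cite{Hosking} applied to the vector of powers. For a fixed set of transformations, such statistics were studied by \cite{GJ} and by \cite{JM}, who also discuss enlarging the set. \cite{GHJM} reported poor sizes in simulations with up to twenty powers of Student-$t$ series, and proposed to shrink the sample covariance matrix.

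Several authors have considered a growing number of moments of independent data. \cite{KN} asked how many can be estimated consistently. \cite{PS} gave sufficient conditions for the asymptotic normality of quadratic forms of growing dimension. \cite{BK} showed that the error of the normal approximation for marginal Hermite moments of a Gaussian sample depends exponentially on their number. These results suggest a logarithmic limit on the number of powers. To our knowledge, neither the location of that limit for a portmanteau test nor the behavior of the sample-standardized statistic beyond it has been found.

In this article, we answer both questions for innovations with exponential-power tails, which may be skewed, and a fixed number of lags. For regular fitted models, the first breakdown occurs at $c_*\log n$ powers. Its cause is specific to correlations between high powers. Part of the expected value of the statistic comes from two large residuals a few time points apart. Beyond the threshold, the sample contains many residuals of the required size, but no two of them are that close in time. The statistic then falls short of its degrees of freedom by a fixed proportion. For the model with constant mean and variance, we compute this proportion up to $n^{1-\epsilon}$ powers and find a second transition near $\sqrt n$, after which the test rejects half of the time.

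Section \ref{sec:model} sets out the model. Section \ref{sec:test} defines the statistic and states the theorems, and Section \ref{sec:examples} evaluates their constants in examples. Section \ref{sec:conclusions} concludes. All proofs of the theorems are in the Appendix.

\section{\label{sec:model}The time series model and its assumptions}

We consider the correctly specified stationary model
\begin{equation}\label{model}
z_t=\mu_t(\bm\theta_0)+\xi_t\sqrt{h_t(\bm\theta_0)},
\end{equation}
where $\mu_t$ and $h_t$ are the conditional mean and variance, and the $\xi_t$ are independent and identically distributed (i.i.d.) with mean zero and variance one. The standardized residuals are $\widehat e_t=(z_t-\widehat\mu_t)/\widehat h_t^{1/2}$, $1\le t\le n$. We write $L=\log n$ throughout.

\begin{assumption}\label{A1}
The density $f$ of $\xi_t$ is positive and continuous, and $-\log f(x)/V(x)\to1$ as $|x|\to\infty$, where
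$$
V(x)=\lambda_+x^\beta\quad(x\ge0),\qquad V(x)=\lambda_-|x|^\beta\quad(x<0),
$$
for some $\beta\ge1$ and $\lambda_+,\lambda_->0$.
\end{assumption}

This covers the Gaussian, skew-normal, Laplace and logistic laws, finite normal mixtures, and generalized error laws with shape at least one. It excludes the Student-$t$ laws.

\begin{assumption}\label{A2}
The density $f$ is absolutely continuous with $\int(1+x^2)f'^2/f<\infty$. Moreover, $\sqrt n(\widehat{\bm\theta}_n-\bm\theta_0)=O_p(1)$ and
$$
\widehat e_t=\xi_t+(\bm a_t+\bm b_t\xi_t)^\top(\widehat{\bm\theta}_n-\bm\theta_0)+R_t .
$$
Here $\bm G_t=(\bm a_t,\bm b_t)$ is a fixed measurable function of $(\xi_{t-1},\xi_{t-2},\ldots)$ and, for some $\eta>0$,
\begin{gather*}
\E|\bm G_t|^{2+\eta}<\infty,\qquad
\E|\bm G_t-\E(\bm G_t\mid\xi_{t-1},\ldots,\xi_{t-j})|^2=O(j^{-\eta}),\\
\max_{t\le L^2}|R_t|=O_p(1),\qquad \sum_{L^2<t\le n}R_t^2=O_p(n^{-\eta}).
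\end{gather*}
\end{assumption}

This is the usual Taylor expansion, with $\bm a_t=-h_t^{-1/2}\partial\mu_t/\partial\bm\theta$ and $\bm b_t=-(2h_t)^{-1}\partial h_t/\partial\bm\theta$. The first $L^2$ residuals are set apart to allow for initial values. For example, in a causal and invertible ARMA model with $\sqrt n$-consistent estimates, $\bm a_t$ is a linear process with geometrically decaying coefficients and $\bm b_t$ is constant, and the conditions on the expansion hold.

When $\mu_t$ and $h_t$ are unknown constants, we call \eqref{model} the \emph{location-scale model}. Assumption \ref{A2} is not needed in that case.

\section{\label{sec:test}The test statistic and its thresholds}

Let $\bm x_t=(\widehat e_t,\widehat e_t^{\,2},\ldots,\widehat e_t^{\,d})^\top$ and $\widehat{\bm\Gamma}_k=n^{-1}\sum_{t=k+1}^n(\bm x_t-\bar{\bm x})(\bm x_{t-k}-\bar{\bm x})^\top$. The mixed portmanteau statistic with $d$ powers and $m$ lags is
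\begin{equation}\label{stat}
T_n=n\sum_{k=1}^m\mathrm{tr}\big(\widehat{\bm\Gamma}_k^\top\widehat{\bm\Gamma}_0^{-1}\widehat{\bm\Gamma}_k\widehat{\bm\Gamma}_0^{-1}\big),
\end{equation}
with $T_n=0$ if $\widehat{\bm\Gamma}_0$ is singular. For $d=1$ it is the Box--Pierce statistic. For $d=2$ it combines the four vectors $\widehat{\bm R}_{(1,1)},\widehat{\bm R}_{(2,2)},\widehat{\bm R}_{(1,2)},\widehat{\bm R}_{(2,1)}$ of \cite{Mahdi}, whose statistics use three of them at a time.

From now on, $m$ is fixed and $d=d_n\to\infty$. Fix a level $\alpha\in(0,1)$ and any integer $l\ge0$ by which the degrees of freedom are to be reduced. The size of the test is
$$
\alpha_n=\PP\big(T_n>\chi^2_{md^2-l,\,1-\alpha}\big).
$$

To define the threshold, put, for $\kappa\ge0$ and a probability measure $\sigma$,
\begin{equation}\label{energy}
\mathcal E_\kappa(\sigma)=-\iint\log|y-z|\,d\sigma(y)\,d\sigma(z)+\kappa\int V\,d\sigma .
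\end{equation}
On $\R$, the functional $\mathcal E_1$ has a unique minimizer, called the equilibrium measure, and its support is compact. Let $v$ be the maximum of $V$ on that support, and set
\begin{equation}\label{cstar}
c_*=\frac1{2v}.
\end{equation}

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(a)] If $\limsup d/L<c_*$, then $\sup_x|\PP(T_n\le x)-\PP(\chi^2_{md^2-l}\le x)|\to0$, and so $\alpha_n\to\alpha$.
\item[(b)] If $c_*<\liminf d/L\le\limsup d/L<2c_*$, then $\alpha_n\to0$.
\end{enumerate}
\end{theorem}

The location-scale model is a special case of \eqref{model}. The next result therefore also rules out a general chi-square theorem for much larger values of $d$.

\begin{theorem}\label{thm2}
In the location-scale model under Assumption \ref{A1}, for every $\epsilon>0$,
$$
\alpha_n\longrightarrow
\begin{cases}
\alpha,&\text{if } d\le(c_*-\epsilon)\log n,\\
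0,&\text{if } (c_*+\epsilon)\log n\le d\le n^{1/2-\epsilon},\\
1/2,&\text{if } n^{1/2+\epsilon}\le d\le n^{1-\epsilon}.
\end{cases}
$$
\end{theorem}

The negative statements follow from limit theorems for $T_n$ itself. Suppose that
\begin{equation}\label{regime}
L/d\to\kappa\in[0,\infty),\qquad (\log d)/L\to\gamma\in[0,1).
\end{equation}
Note that $\kappa\gamma=0$. Let $\nu$ minimize $\mathcal E_\kappa$ among probability measures on the interval $K=\{y:V(y)\le1-\gamma\}$. If $\kappa=0$, then $\nu$ is the arcsine law on $K$. Define
\begin{equation}\label{Psi}
\Psi(\kappa,\gamma)=(\nu\otimes\nu)\{(y,z):V(y)+V(z)\le1\}.
\end{equation}
We also need the leverages $\ell_t=n^{-1}(\bm x_t-\bar{\bm x})^\top\widehat{\bm\Gamma}_0^{-1}(\bm x_t-\bar{\bm x})$, which lie in $[0,1]$ and sum to $d$.

\begin{theorem}\label{thm3}
Consider the location-scale model under Assumption \ref{A1} and \eqref{regime}.
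\begin{enumerate}
\item[(a)] $T_n/(md^2)\to\Psi(\kappa,\gamma)$ in probability. The limit is less than one if and only if $\kappa<1/c_*$ and $\gamma<1/2$.
\item[(b)] If $\gamma>1/2$ and $\Lambda_n=\sum_t(\ell_t-d/n)^2$, then $(\log\Lambda_n)/L\to\gamma$ in probability and
$$
\frac{T_n-md^2}{\sqrt{mn}\,\Lambda_n}\overset{\rm D}{\to}\mathcal N(0,1).
$$
\end{enumerate}
When $\kappa>1/(2c_*)$, part (a) holds for every model satisfying Assumptions \ref{A1} and \ref{A2}.
\end{theorem}

\begin{proof}
The three theorems are proved in the Appendix (Section \ref{sec:appendix}).
\end{proof}

\begin{remark}
The breakdown at $c_*\log n$ is not caused by inverting $\widehat{\bm\Gamma}_0$. By Lemma \ref{lem:reduce}, up to $(2c_*-\epsilon)\log n$ powers the statistic changes by only $O_p(1)$ if the true innovations and the true covariance matrix are used. A better estimate of that matrix would therefore not move the threshold.
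\end{remark}

\begin{remark}
The Ljung--Box factors $(n+2)/(n-k)$ change $T_n$ by $O(T_n/n)=o_p(d)$, so the theorems also apply to the modified statistic. Whenever $\alpha_n\to0$, the power against every contiguous sequence of alternatives tends to zero as well.
\end{remark}

\section{\label{sec:examples}Illustrative examples}

\subsection{The threshold for balanced tails}

If $\lambda_+=\lambda_-$, the support of the equilibrium measure is known \citep[Theorem IV.5.1]{ST}. It gives $v=\sqrt\pi\,\Gamma(\beta/2)/\Gamma((\beta+1)/2)$, and hence
$$
c_*=\frac{\Gamma((\beta+1)/2)}{2\sqrt\pi\,\Gamma(\beta/2)} .
$$
Thus $c_*=1/4$ for Gaussian innovations and finite normal mixtures, and $c_*=1/(2\pi)$ for Laplace and logistic innovations. For large $d$, the critical sample sizes are $e^{(4+o(1))d}$ and $e^{(2\pi+o(1))d}$, respectively.

\subsection{The loss of degrees of freedom for Gaussian innovations}

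Rescale the variable in \eqref{energy} so that $V(y)=y^2$. Let $\gamma=0$ and $\kappa\le2$. On $K=[-1,1]$, the function $\int\log|y-z|\,d\sigma(z)$ is constant when $\sigma$ is the arcsine law, and is $y^2$ plus a constant when $\sigma$ is the semicircle law. By the characterization in Section \ref{sec:potential}, $\nu$ is their mixture with weights $1-\kappa/2$ and $\kappa/2$.

Write $|y|=\cos\phi$. Under $\nu$, the angle $\phi$ has density $(2/\pi)(1-\frac\kappa2\cos2\phi)$ on $[0,\pi/2]$, and the event in \eqref{Psi} is $\phi+\phi'\ge\pi/2$. Therefore
$$
1-\Psi(\kappa,0)=\frac4{\pi^2}\int_0^{\pi/2}\Big(1-\frac\kappa2\cos2\phi\Big)\Big(\frac\pi2-\phi-\frac\kappa4\sin2\phi\Big)d\phi=\frac12-\frac{2\kappa}{\pi^2}.
$$
In the Gaussian location-scale model, Theorem \ref{thm3} now gives
$$
\frac{T_n}{md^2}=\frac12+\frac{2\log n}{\pi^2d}+o_p(1)\qquad\text{whenever }\ \tfrac12\log n\le d=n^{o(1)} .
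$$

\section{\label{sec:conclusions}Conclusions}

Under exponential-power tails and with a fixed number of lags, the chi-square theory of mixed portmanteau tests extends from two powers to $(c_*-\epsilon)\log n$ powers, and the constant cannot be increased. In the location-scale model, adding further powers first drives the size to zero and later drives it to one half.

These limits concern chi-square critical values. In the location-scale model a permutation test based on $T_n$ controls the size for every $d$. The results are also asymptotic, and do not measure the error at a given sample size. We have not treated the boundary cases $d\sim c_*\log n$ and $d=n^{1/2+o(1)}$, innovations with polynomial tails, or fitted dynamic models with $(2c_*-o(1))\log n$ or more powers.

\section{\label{sec:appendix}Appendix}

Assumption \ref{A1} is in force throughout. It implies that, for every $\epsilon\in(0,1)$,
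\begin{equation}\label{fbounds}
C_\epsilon^{-1}e^{-(1+\epsilon)V}\le f\le C_\epsilon e^{-(1-\epsilon)V},\qquad \E e^{(1-\epsilon)V(\xi_1)}<\infty .
\end{equation}
The letters $C$ and $\delta$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to one.

The statistic \eqref{stat} is unchanged if the powers are replaced by any other basis of the polynomials of degree at most $d$ modulo constants. Let $T_n^0$ be the statistic computed from $\xi_1,\ldots,\xi_n$. In the location-scale model the residuals are an affine image of the innovations, so $T_n=T_n^0$.

\subsection{\label{sec:potential}Equilibrium measures and polynomial bounds}

We use the following facts \citep[Theorems I.1.3, I.3.3 and III.2.1]{ST}. Let the underlying set be a compact interval, or $\R$ if $\kappa>0$. Then $\mathcal E_\kappa$ has a unique minimizer $\sigma$. It has compact support and finite energy, and hence no atoms. Among such measures it is characterized by the existence of a constant $F$ for which
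$$
\Phi(y)=-2\int\log|y-z|\,d\sigma(z)+\kappa V(y)-F
$$
is nonpositive on the support, and nonnegative on the underlying set outside a set of capacity zero. For the minimizer of $\mathcal E_1$ on $\R$, every polynomial $q$ of degree at most $D$ satisfies the Mhaskar--Saff inequality
\begin{equation}\label{MS}
q(y)^2e^{-DV(y)}\le e^{-D\Phi(y)}\sup_zq(z)^2e^{-DV(z)} .
\end{equation}

Let $[a,b]$ be the convex hull of the support. The function $\Phi$ is strictly convex on $(b,\infty)$, and $\Phi(b+)=\Phi(b)\le0$. If $b$ is interior to the underlying set, then $\Phi\ge0$ just to the right of $b$, so $\Phi>0$ on all of $(b,\infty)$. The same holds to the left of $a$.

In particular, a minimizer on an interval whose support avoids both endpoints is also the minimizer on $\R$. By homogeneity, the maximum of $V$ on the support of the latter is $v/\kappa$. Including the arcsine case $\kappa=0$, we obtain
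\begin{equation}\label{maxV}
\max_{\mathrm{supp}\,\nu}V=\min(1-\gamma,\;v/\kappa).
\end{equation}

\begin{lemma}\label{lem:poly}
Fix $u>v$. As $D\to\infty$, uniformly over polynomials $q$ of degree at most $D$ with $\E q(\xi_1)^2=1$,
$$
\sup_x q(x)^2e^{-V(x)}\le e^{o(D)},\qquad
\int_{V>uD}q^2f\le e^{-\delta D},\qquad
\int(1+x^2)q'^2f\le e^{o(D)} .
$$
\end{lemma}

\begin{proof}
Put $x=D^{1/\beta}y$, so that $V(x)=DV(y)$, and let $M(q)=\sup_xq(x)^2e^{-V(x)}$. By \eqref{MS}, the supremum is attained at some $x_0\in D^{1/\beta}[a,b]$. On the interval $J$ of length $D^{1/\beta-1}$ centered at $x_0$, the function $V$ is $O(D)$ and varies by $O(1)$. Hence $f\ge e^{-V(x_0)-o(D)}$ on $J$. The inequalities of Nikolskii and Markov state that
$$
\max_Jq^2\le\frac{(D+1)^2}{|J|}\int_Jq^2,\qquad \max_J|q'|\le\frac{2D^2}{|J|}\max_J|q| .
$$
The first gives $M(q)\le e^{o(D)}$. The second, used at the maximizing point for $q'$, gives $M(q')\le e^{o(D)}$.

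The set $\{y:V(y)\ge u\}$ is disjoint from $[a,b]$. On it, $\Phi/V$ is positive and continuous and tends to one at infinity, so $\Phi\ge2\epsilon V$ for some $\epsilon>0$. By \eqref{fbounds} and \eqref{MS}, $q^2f\le CM(q)e^{-\epsilon V(x)}$ where $V(x)>uD$. Elsewhere $q^2f\le e^{o(D)}M(q)$. Both bounds also hold with $q'$ in place of $q$, and integrating them completes the proof.
\end{proof}

\subsection{Fewer than $2c_*\log n$ powers}

Let $p_1,p_2,\ldots$ be the orthonormal polynomials of $f$ of degrees $1,2,\ldots$, and put $\bm p=(p_1,\ldots,p_d)^\top$. Define
$$
\bm S=\Big(n^{-1/2}\sum_{t=k+1}^n\bm p(\xi_t)\otimes\bm p(\xi_{t-k})\Big)_{k\le m}\in\R^{md^2}.
$$
The variables $p_r(\xi_t)p_s(\xi_{t-k})$ are orthonormal over all $(t,k,r,s)$, so $\E\bm S\bm S^\top\le\bm I$.

\begin{lemma}\label{lem:reduce}
Let $d\le cL$ with $c<2c_*$. Then $T_n^0=|\bm S|^2+o_p(1)$. Under Assumption \ref{A2}, also $T_n=|\bm S|^2+O_p(1)$.
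\end{lemma}

\begin{proof}
We work in the basis $\bm p$ and apply Lemma \ref{lem:poly} with $D=\lceil cL\rceil$ and $v<u<1/c$. Since $d=O(L)$, an error $O_p(n^{-\delta})$ remains negligible when multiplied by a fixed power of $d$.

\emph{Innovations.} On $\{V\le uD\}$ we have $|\bm p|^2\le n^{1-\delta}$. The corresponding part of $n^{-1}\sum_t\bm p(\xi_t)\bm p(\xi_t)^\top$ thus has total variance at most $dn^{-\delta}$. The remaining part has expected trace at most $n^{-\delta}$. Also, the sample mean of $\bm p(\xi_t)$ has squared norm $O_p(d/n)$. Hence $\widehat{\bm\Gamma}_0=\bm I+O_p(n^{-\delta})$, the centering is negligible, and $T_n^0=|\bm S|^2+o_p(1)$.

\emph{Standardization of the residuals.} Put $\zeta_t=\widehat e_t-\xi_t$. We have $\max_{t\le L^2+m}V(\widehat e_t)=o_p(L)$, and likewise for $\xi_t$. By Lemma \ref{lem:poly}, $|\bm p|^2\le n^{1/10}$ at all these points with high probability, so their terms may be ignored. Over $t>L^2$, Assumption \ref{A2} gives $\sum\zeta_t^2=O_p(1)$, and $\max|\zeta_t|\le n^{-\delta_0}$ with high probability for some $\delta_0>0$. Let
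$$
H(x)=\sum_{r\le d}\sum_{j=0}^2\sup_{|z|\le n^{-\delta_0}}|p_r^{(j)}(x+z)| .
$$
By Lemma \ref{lem:poly}, differentiation has norm at most $n^{o(1)}$ on these polynomials in $L^2(f)$. Expanding them in powers of $z$ gives $\E H(\xi_1)^2\le n^{o(1)}$. It follows that
$$
\frac1n\sum_t|\bm p(\widehat e_t)-\bm p(\xi_t)|^2=O_p(n^{-\delta}),\qquad
\frac1n\sum_t|\bm p(\widehat e_t)-\bm p(\xi_t)|=O_p(n^{-1/2+o(1)}).
$$
As before, $T_n=(1+O_p(n^{-\delta}))|\widehat{\bm S}+O_p(n^{-\delta})|^2$, where $\widehat{\bm S}$ is $\bm S$ computed from the residuals.

\emph{Linearization.} By Taylor's formula, $\widehat{\bm S}=\bm S+\widehat{\bm M}\sqrt n(\widehat{\bm\theta}_n-\bm\theta_0)$ up to a remainder. Row $(k,r,s)$ of $\widehat{\bm M}$ is the transpose of
$$
\frac1n\sum_t\Big\{(\bm a_t+\bm b_t\xi_t)p_r'(\xi_t)p_s(\xi_{t-k})+(\bm a_{t-k}+\bm b_{t-k}\xi_{t-k})p_r(\xi_t)p_s'(\xi_{t-k})\Big\}.
$$
Each coordinate of the remainder is at most
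$$
Cn^{-1/2}\sum_t\big(\zeta_t^2+\zeta_{t-k}^2+|R_t|+|R_{t-k}|\big)H(\xi_t)H(\xi_{t-k}),
$$
which is $O_p(n^{-\delta})$ by the Cauchy--Schwarz inequality.

Every entry of $\widehat{\bm M}$ is a sum of four averages. In each, a coordinate of $\bm G_t$ or $\bm G_{t-k}$ multiplies a function of $(\xi_t,\xi_{t-k})$ whose $L^2$ norm is at most $n^{o(1)}$. Replace that coordinate by its conditional expectation given the preceding $\lceil n^{1/4}\rceil$ innovations, clipped at $\pm n^{1/8}$. By Assumption \ref{A2}, this changes the average by $O(n^{-\delta})$ in $L^1$. The new summands are $O(n^{1/4})$-dependent, so their average has variance at most $n^{-1/2+o(1)}$. Thus $\widehat{\bm M}=\bm M+O_p(n^{-\delta})$, where the rows of $\bm M$ are
$$
\E[p_r'(\xi_1)]\,\E[\bm a_t^\top p_s(\xi_{t-k})]+\E[\xi_1p_r'(\xi_1)]\,\E[\bm b_t^\top p_s(\xi_{t-k})].
$$
Integration by parts shows that $\E p_r'(\xi_1)$ and $\E\xi_1p_r'(\xi_1)$ are the Fourier coefficients of $-f'/f$ and $-1-xf'/f$ in $L^2(f)$. Bessel's inequality, used in $r$ and in $s$, gives $\mathrm{tr}(\bm M^\top\bm M)=O(1)$. Hence $\bm M^\top\bm S=O_p(1)$ and $|\widehat{\bm S}|^2=|\bm S|^2+O_p(1)$.
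\end{proof}

\begin{lemma}\label{lem:clt}
If $d\le cL$ with $c<c_*$, then $\sup_x|\PP(|\bm S|^2\le x)-\PP(\chi^2_{md^2}\le x)|\to0$.
\end{lemma}

\begin{proof}
Take $D=\lceil cL\rceil$ and $v<u<1/(2c)$. Center $\bm p\,\I_{\{V\le uD\}}$ and multiply it by the inverse square root of its covariance matrix. By Lemma \ref{lem:poly}, the resulting function $\bm g$ satisfies, for one fixed small $\delta>0$,
$$
\E\bm g=\bm0,\qquad \E\bm g\bm g^\top=\bm I,\qquad \E|\bm g-\bm p|^2\le n^{-\delta},\qquad \sup|\bm g|^2\le n^{1/2-\delta}.
$$
Replace $\bm p$ by $\bm g$ in $\bm S$. Then keep only $J\sim n/B$ blocks of $B=\lceil n^{\delta/2}\rceil$ consecutive time points, separated by gaps of length $m$, and normalize by $\sqrt{JB}$. By orthogonality, these steps change $\bm S$ in $L^2$ by at most a negative power of $n$.

The result is $J^{-1/2}\sum_j\bm X_j$, where the $\bm X_j$ are i.i.d., centered, have identity covariance, and satisfy $|\bm X_j|\le\sqrt{mB}\,n^{1/2-\delta}$. By the theorem of \cite{Bentkus}, its law differs from the standard normal law on convex sets by at most $C(md^2)^{1/4}\E|\bm X_1|^3/\sqrt J$. This is $O(d^{5/2}Bn^{-\delta})=o(1)$.
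\end{proof}

\subsection{Reduction to the leverages}

In the rest of the Appendix the leverages are computed from the innovations. Given the order statistics, the sample is arranged by a uniform random permutation $\pi$. We write $\E_*$ and $\Var_*$ for the conditional moments. The random transposition walk has spectral gap $2/(n-1)$ \citep{DS}. Hence every real function $F$ of $\pi$ satisfies
\begin{equation}\label{poincare}
\Var_*F\le\frac{n-1}4\max_\tau\E_*\{F(\pi)-F(\pi\tau)\}^2,
\end{equation}
where $\tau$ ranges over transpositions. For any array $(c_{ij})$, a transposition alters at most four terms of the sum below, so
\begin{equation}\label{permvar}
\Var_*\sum_{t=k+1}^nc_{\pi(t)\pi(t-k)}\le\frac Cn\sum_{i\ne j}c_{ij}^2 .
\end{equation}

\begin{lemma}\label{lem:diag}
For any $d<n$, we have $T_n^0=\sum_{k=1}^mW_k+O_p(d)$, where $W_k=n\sum_{t=k+1}^n\ell_t\ell_{t-k}$.
\end{lemma}

\begin{proof}
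Let $\bm u_1,\ldots,\bm u_n$ be the vectors $(n\widehat{\bm\Gamma}_0)^{-1/2}(\bm x_t-\bar{\bm x})$, listed in increasing order of $\xi_t$. Then $\sum\bm u_i=\bm0$ and $\sum\bm u_i\bm u_i^\top=\bm I$. So $P_{ij}=\bm u_i^\top\bm u_j$ is a projection matrix of rank $d$ with zero row sums. Fix $k$ and put $\bm Z_t=\sqrt n\,\bm u_{\pi(t)}\otimes\bm u_{\pi(t-k)}$. The $k$th term of $T_n^0$ is
$$
\Big|\sum_t\bm Z_t\Big|^2=W_k+U,\qquad U=\sum_{s\ne t}\bm Z_s^\top\bm Z_t .
$$
With all sums taken over distinct indices, the properties of $P$ give
$$
\sum P_{ij}P_{jh}=O(d),\quad \sum P_{ij}P_{hg}=O(d^2),\quad \sum P_{ij}^2P_{jh}^2\le d,\quad \sum P_{ij}^2P_{hg}^2\le d^2 .
$$
Thus, for $s\ne t$, the mean $\E_*\bm Z_s^\top\bm Z_t$ is $O(d/n^2)$ if $|s-t|=k$ and $O(d^2/n^3)$ otherwise. In both cases $\E_*(\bm Z_s^\top\bm Z_t)^2\le Cd^2/n$. Also $\E_*|\bm Z_t|^2\le Cd^2/n$. It follows that $|\E_*U|\le Cd$, and that $\bm Z_A=\sum_{s\in A}\bm Z_s$ satisfies $\E_*|\bm Z_A|^2\le Cd^2$ for every fixed set $A$.

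Suppose that $|A|\le n/4$ and that $A$ contains none of $t,t\pm k$. Condition on $\pi$ at the at most $n/2$ positions used by $\bm Z_A$. Then $(\pi(t),\pi(t-k))$ is uniform over at least $n^2/5$ pairs when $n$ is large. Since $\sum_{i,j}\{(\bm u_i\otimes\bm u_j)^\top\bm Z_A\}^2=|\bm Z_A|^2$, we get
$$
\E_*(\bm Z_t^\top\bm Z_A)^2\le Cn^{-1}\E_*|\bm Z_A|^2\le Cd^2/n .
$$
A fixed transposition alters at most four of the $\bm Z_t$. The part of $U$ that involves them is a sum of boundedly many terms of the forms $\bm Z_s^\top\bm Z_t$ and $\bm Z_t^\top\bm Z_A$ just treated. Its second moment is therefore $O(d^2/n)$, both before and after the transposition. By \eqref{poincare}, $\Var_*U\le Cd^2$.
\end{proof}

\subsection{The distribution of the leverages}

Assume \eqref{regime}. Put $y_t=\xi_t/L^{1/\beta}$, so that $e^{V(\xi_t)}=n^{V(y_t)}$, and let $\nu_n=d^{-1}\sum_t\ell_t\delta_{y_t}$. The next proof adapts the energy argument of \cite{BG}, in the discrete form used by \cite{Johansson}. The idea that a shortage of nodes constrains the equilibrium measure is due to \cite{Rakhmanov}.

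\begin{lemma}\label{lem:lev}
(a) $\nu_n\to\nu$ weakly in probability.

(b) For each $\epsilon>0$, with high probability $\ell_t\le n^{V(y_t)+\gamma-1+\epsilon/4}$ for all $t$ such that $V(y_t)\le1-\gamma-\epsilon$.
\end{lemma}

\begin{proof}
Two properties of the sample hold with high probability, with deterministic $o(1)$ terms.
\begin{enumerate}
\item[(S1)] $\sum_tn^{V(y_t)}\le n^{1+o(1)}$. Consequently, at most $n^{1-u+o(1)}$ points have $V(y_t)>u$.
\item[(S2)] For fixed $\epsilon,\rho>0$, every interval $J\subset\{V\le1-\gamma-\epsilon\}$ of length $\rho/d$ contains at least $n^{1-\gamma-\max_JV-o(1)}$ of the $y_t$.
\end{enumerate}
For (S1), note that $\sum_te^{V(\xi_t)}\le(\sum_te^{(1-\epsilon)V(\xi_t)})^{1/(1-\epsilon)}=O_p(n^{1/(1-\epsilon)})$ for every $\epsilon\in(0,1)$. For (S2), each $J$ contains a cell of a fixed grid of mesh $\rho/(2d)$. By \eqref{fbounds}, the count in that cell is binomial with mean at least $n^{1-\gamma-\max_JV-o(1)}\ge n^{\epsilon/2}$. Chernoff's bound and a union bound over $O(d)$ cells apply.

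The number $\ell_t^+=\ell_t+1/n$ is the leverage of $y_t$ in the regression on $1,y,\ldots,y^d$. Put $N=d+1$. For an $N$-element set $A\subset\{1,\ldots,n\}$, let $\Delta_A=\prod_{s\ne t\in A}|y_s-y_t|$, the product being over ordered pairs. This is a squared Vandermonde determinant. We have
\begin{equation}\label{levform}
\ell_t^+=\max_{\deg q\le d}\frac{q(y_t)^2}{\sum_sq(y_s)^2}=\frac{\sum_{A\ni t}\Delta_A}{\sum_A\Delta_A}.
\end{equation}
The second expression follows from the Cauchy--Binet formula, because $1-\ell_t^+$ is the ratio of the Gram determinants without and with observation $t$.

\emph{Part (a).} Let $\sigma_A=N^{-1}\sum_{t\in A}\delta_{y_t}$. By \eqref{levform}, $\nu_n$ is within $O(1/d)$ in total variation of the average of $\sigma_A$ with weights $\Delta_A$. It is therefore enough to show that
\begin{equation}\label{goal}
\sum_{A:\,\sigma_A\in\mathcal F}\Delta_A\Big/\sum_A\Delta_A\to0\quad\text{in probability}
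\end{equation}
for every weakly closed set $\mathcal F$ that does not contain $\nu$. By compactness, lower semicontinuity and uniqueness, there are numbers $e_2>e_1>\mathcal E_\kappa(\nu)$ such that $\mathcal E_\kappa>e_2$ on all members of $\mathcal F$ supported on $K$.

We first bound the numerator. Under (S1), the $y_t$ lie in a fixed compact set, and only $o(N)$ of them lie outside any neighborhood of $K$. So every limit point of a sequence $\sigma_A\in\mathcal F$ belongs to $\mathcal F$ and is supported on $K$. Truncate the logarithmic kernel, pass to such a limit point, and remove the truncation. This shows that, for large $n$ and all $\sigma_A\in\mathcal F$,
$$
-N^{-2}\log\Delta_A+(L/N)\int V\,d\sigma_A\ge e_2 .
$$
Using (S1) again,
$$
\sum_{A:\,\sigma_A\in\mathcal F}\Delta_A\le e^{-N^2e_2}\Big(\sum_tn^{V(y_t)}\Big)^N\le e^{N^2(\kappa-e_2+o(1))}.
$$

For the denominator, contract $\nu$ slightly toward zero and convolve it with a narrow uniform law. Convolution does not increase the logarithmic energy, which is convex and translation invariant. We obtain a measure $\sigma$ with $\mathcal E_\kappa(\sigma)<e_1$, supported in the interior of $K$, whose density is bounded by some $M$. Let $J_j$ be the interval of length $1/(2MN)$ centered at the $j/N$ quantile of $\sigma$, for $1\le j\le N$. Points of $J_i$ and $J_j$ are at least $|i-j|/(2MN)$ apart.

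Consider the sets $A$ with one sample point in each $J_j$. Uniformly over them, $\sigma_A\to\sigma$. Truncating the kernel $-\log|y-z|$ at height $R$ changes $-N^{-2}\log\Delta_A$ by at most
$$
N^{-2}\sum_{i\ne j}\log^+\frac{2MNe^{-R}}{|i-j|}\le4Me^{-R}.
$$
Hence $N^{-2}\log\Delta_A\to\iint\log|y-z|\,d\sigma\,d\sigma$ uniformly. By (S2) and $\kappa\gamma=0$, there are at least $\exp\{N^2(\kappa-\kappa\int V\,d\sigma-o(1))\}$ such sets. Therefore $\sum_A\Delta_A\ge e^{N^2(\kappa-e_1)}$ with high probability, which proves \eqref{goal}.

\emph{Part (b).} We claim that, for every polynomial $q$ of degree at most $d$, there is a subinterval of $[-1,1]$ of length $1/(36d)$ on which $|q|\ge|q(0)|/2$. We may assume $q\ne0$. The trigonometric polynomial $g(\phi)=q(\cos\phi)\sin^{2d}\phi$ has degree at most $3d$, and zeros of order at least $2d$ at $0$ and $\pi$. By Bernstein's inequality and Taylor's formula,
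$$
|g(\phi)|\le\frac{(3d|\phi|)^{2d}}{(2d)!}\|g\|_\infty\le(3e|\phi|/2)^{2d}\|g\|_\infty ,
$$
and similarly at $\pi$. So $|g|$ attains its maximum in $[1/5,\pi-1/5]$. Take an arc of length $1/(6d)$ in this range that has the maximizing point as an endpoint. On it, Bernstein's inequality gives $|q(\cos\phi)|\ge|g(\phi)|\ge\|g\|_\infty/2\ge|q(0)|/2$. Since $\sin\phi>1/6$ there, the claim follows.

Choose $r>0$ so that $V$ changes by at most $\epsilon/8$ within distance $r$ of any point of $K$. Apply the claim on $[y_t-r,y_t+r]$. By (S2), at least $n^{1-\gamma-V(y_t)-\epsilon/8-o(1)}$ sample points satisfy $|q(y_s)|\ge|q(y_t)|/2$. The first expression in \eqref{levform} now gives (b).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
We split $W_k$ according to the size of its terms, as is done for sums of random exponentials \citep{BBM}. For small $\epsilon>0$, define
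\begin{align*}
\mathcal I&=\{(y,z):V(y)+V(z)\le1-\epsilon,\ \max(V(y),V(z))\le1-\gamma-\epsilon\},\\
\mathcal O&=\{(y,z):V(y)+V(z)>1+\epsilon\},
\end{align*}
and let $\mathcal B$ be the rest of the plane. Since $\nu$ has no atoms, the boundaries of these sets are $\nu\otimes\nu$-null. For the same reason, $(\nu\otimes\nu)(\mathcal I)\to\Psi(\kappa,\gamma)$ and $(\nu\otimes\nu)(\mathcal B)\to0$ as $\epsilon\downarrow0$.

Let $W_k(\mathcal R)$ be the part of $W_k$ with $(y_t,y_{t-k})\in\mathcal R$. Since $\sum_t\ell_t^2\le d$, Lemma \ref{lem:lev}(a) gives, for each of the three regions,
\begin{equation}\label{means}
d^{-2}\E_*W_k(\mathcal R)=(\nu_n\otimes\nu_n)(\mathcal R)+o(1)=(\nu\otimes\nu)(\mathcal R)+o_p(1).
\end{equation}
By \eqref{fbounds}, $\PP\{V(\xi_1)+V(\xi_2)>(1+\epsilon)L\}=o(1/n)$. So $W_k(\mathcal O)=0$ with high probability.

By Lemma \ref{lem:lev}(b), with high probability $n\ell_s\ell_t\le n^{2\gamma-\epsilon/2}$ whenever $(y_s,y_t)\in\mathcal I$. Then \eqref{permvar} gives
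$$
\Var_*W_k(\mathcal I)\le Cn\sum_{(y_s,y_t)\in\mathcal I}\ell_s^2\ell_t^2\le Cn^{2\gamma-\epsilon/2}d^2=o(d^4).
$$
Hence $d^{-2}W_k(\mathcal I)\to(\nu\otimes\nu)(\mathcal I)$ in probability. The nonnegative term $W_k(\mathcal B)$ is controlled by \eqref{means} and Markov's inequality. Letting $\epsilon\downarrow0$ gives $W_k/d^2\to\Psi(\kappa,\gamma)$ in probability.

Lemma \ref{lem:diag} transfers this limit to $T_n^0/(md^2)$. If $\kappa>1/(2c_*)$, Lemma \ref{lem:reduce} transfers it to fitted models. Finally, $\Psi<1$ if and only if $V$ exceeds $1/2$ somewhere on the support of $\nu$. By \eqref{maxV}, this means $\gamma<1/2$ and $\kappa<2v=1/c_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
The arcsine law $\nu$ gives positive mass to $\{V>1-\gamma-\epsilon\}$. By Lemma \ref{lem:lev}(a) and (S1), with high probability this set carries leverage at least $\delta d$ on at most $n^{\gamma+\epsilon+o(1)}$ points. The Cauchy--Schwarz inequality gives $\sum_t\ell_t^2\ge n^{\gamma-\epsilon-o(1)}$. Since $\Lambda_n=\sum_t\ell_t^2-d^2/n\le d$ and $\gamma<1$, it follows that $(\log\Lambda_n)/L\to\gamma$ in probability. We may thus argue conditionally on order statistics for which $\Lambda_n/\sqrt n\to\infty$.

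Let $w_1\le\cdots\le w_n$ be the ordered values of $A_t=\ell_t-d/n$. They sum to zero, and $\E_*|A_t|\le2d/n$. So Lemma \ref{lem:diag} gives
\begin{equation}\label{serial}
T_n^0-md^2=n\sum_{k=1}^m\sum_{t=k+1}^nA_tA_{t-k}+O_p(d).
\end{equation}

We use the coupling of \cite{Hajek}. Take i.i.d.\ uniform variables $U_t$ on $(0,1)$ with ranks $r_t$, represent $A_t$ as $w_{r_t}$, and put $B_t=w_{\lceil nU_t\rceil}$. For each $j$, the indicators of $r_t\le j$ and $U_t\le j/n$ differ at $|\#\{t:U_t\le j/n\}-j|$ indices. This number has mean at most $\sqrt n$. Since $w_n-w_1\le1$, we get $\E\sum_t(A_t-B_t)^2\le\E\sum_t|A_t-B_t|\le\sqrt n$.

Given the order statistics of the $U_t$, the ranks form a uniform permutation and $B_t=w'_{r_t}$ for a fixed vector $\bm w'$. We have $|\bm w-\bm w'|^2=O_p(\sqrt n)$, while $|\bm w'|^2$ and $(\sum_iw_i')^2$ are $O_p(\Lambda_n)$. The sum $\sum_t(A_tA_{t-k}-B_tB_{t-k})$ therefore has conditional mean $O_p(\Lambda_n/n)$. By \eqref{permvar}, its conditional variance is at most
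$$
Cn^{-1}|\bm w-\bm w'|^2(|\bm w|^2+|\bm w'|^2)=O_p(\Lambda_n/\sqrt n)=o_p(\Lambda_n^2/n).
$$
So replacing $A_t$ by $B_t$ changes the double sum in \eqref{serial} by $o_p(\Lambda_n/\sqrt n)$.

The $B_t$ are i.i.d., centered and bounded by one, with variance $s^2=\Lambda_n/n$. Set $B_t=0$ for $t\le0$. The martingale differences $B_t\sum_{k=1}^mB_{t-k}$ are bounded by $m$. The sum of their conditional variances has mean asymptotic to $mns^4=m\Lambda_n^2/n\to\infty$, and variance $O(ns^6)=o(n^2s^8)$. By the martingale central limit theorem, their sum divided by $\sqrt{m/n}\,\Lambda_n$ tends in law to $\mathcal N(0,1)$. Since $d=o(\sqrt n\,\Lambda_n)$, the assertion follows from \eqref{serial}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
As $d\to\infty$, the maximum of the $\chi^2_{md^2}$ density tends to zero. So $O_p(1)$ errors and the fixed number $l$ have no effect. Lemmas \ref{lem:reduce} and \ref{lem:clt} then prove Theorem \ref{thm1}(a) and the first case of Theorem \ref{thm2}.

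In the remaining cases, every subsequence has a further subsequence that satisfies \eqref{regime}, and the critical value is $md^2+O(d)$. In Theorem \ref{thm1}(b) and the second case of Theorem \ref{thm2}, Theorem \ref{thm3}(a) applies with $\Psi<1$, so $\alpha_n\to0$. In the last case, Theorem \ref{thm3}(b) applies and $d/(\sqrt n\,\Lambda_n)\to0$ in probability, so $\alpha_n\to1/2$.
\end{proof}

\end{document}
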